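# Exact Non-Convex Allocation with Succinct Plans

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Compact allocation plans store a few dual prices, from which each part of an allocation is recomputed on request. They rely on convexity. We show that succinct plans exist without it.

Suppose that each of $m$ agents chooses an integer vector from an arbitrary finite menu, and that the objective and constraints depend only on the $k$ coordinates of the sum. For every such instance, an *exactly* optimal allocation has a plan of $\tilde O(k^2)$ bits. Each agent recovers its choice from the plan, its identifier and its own menu, in $\tilde O(k^2)$ time per option. Here $\tilde O$ hides factors polylogarithmic in $m$, $k$, the menu size and the largest entry. If each option has at most $s$ nonzero entries, then $\tilde O(ks)$ bits suffice, with exponential-time reconstruction. Both sizes are optimal in the worst case up to the hidden factors, and the lower bound holds even for linear programs. Computing the plan is not efficient, since the problems covered are NP-hard.

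The main tool is a structure theorem for zero-sum-free integer vectors, in which periodic prices take the place of linear ones.

## 1. INTRODUCTION

A publisher that sells guaranteed contracts first solves an allocation problem offline and then serves impressions one at a time. The allocation is too large to ship to the servers. Alaei, Kumar, Malekian and Vee [2] therefore asked for a *succinct representation*, from which any one decision can be recomputed locally. They gave an approximate one for the $L_1$ penalty and also treated convex penalties. For non-convex penalties, they noted that the problem is NP-hard.

**Motivation.** NP-hardness concerns finding an allocation. It does not say whether an optimal allocation can be stored compactly. The question arises as soon as impressions are indivisible and have different sizes, or a contract has a minimum lot or a fixed charge.

Linear prices fail in these settings. Take $m\ge2$ impressions, where impression $i$ has size $(m+1)b_i+\epsilon_i$, for arbitrary positive integers $b_i$ and signs $\epsilon_i=\pm1$. One contract demands exactly the total size of the impressions with $\epsilon_i=1$. Reducing modulo $m+1$ shows that no other set meets this demand. A price per unit of size cannot identify the right impressions. A short rule nevertheless exists: look at the size modulo $m+1$. We show that rules of this kind, after suitable tie-breaking, suffice for every instance.

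**Our contributions.** We consider $m$ agents, each with a menu of at most $A$ vectors in $\mathbb Z^k$ whose entries are at most $U$ in absolute value. Let $L=\lceil\log_2(2mAkU)\rceil$. A planner with unlimited time knows the instance and publishes a plan. Each agent then chooses using only the plan, its identifier and its menu. We require the choices to sum *exactly* to a prescribed attainable total. This covers every objective and constraint that depends only on the total.

Our main result (Theorem 12) is that $O(k^2L^7)$ bits always suffice, with deterministic reconstruction in $k^2L^{O(1)}$ time per option. Thus an optimal generalized assignment of $m$ impressions to $k$ contracts, with polynomially bounded integer data, can be stored and served at a cost polynomial in $k$ and $\log m$.

When options have at most $s$ nonzero entries, we obtain $O(ksL^3)$ bits with exponential-time reconstruction (Theorem 3). For the integral version of the problem in [2], this is near-linear in the number of nodes, for arbitrary polynomially bounded integer penalties.

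We also show that $s(k-s)$ bits are necessary, even for linear programs with entries in $\{0,\pm1\}$ (Theorem 4). The worst-case size of an exact plan is therefore $\tilde\Theta(ks)$, and in particular $\tilde\Theta(k^2)$ for dense options. Up to polylogarithmic factors, non-convexity adds nothing to it.

**Related work.** Earlier work concerns compact plans, prices for integer programs, and the tools we use.

Plans based on dual variables or node weights appear in [2, 5, 18, 22]. They describe fractional allocations. Trabelsi [21] recently showed that short vertex potentials certify the exact value of a maximum flow. The closest work is that of Cummings et al. [8], who call the plan size *coordination complexity*. For separable convex programs with $k$ coupling constraints, they obtain approximately optimal and approximately feasible solutions from $\tilde O(k)$ bits. They also prove an $\Omega(k)$ lower bound for matchings. For bounded integer data, we remove both convexity and approximation. Włodarczyk [23] studies short certificates for subset sum and integer programs. A plan with efficient reconstruction is such a certificate, but a verifier may read the whole instance, whereas an agent reads one menu.

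Pricing integer programs goes back to Gomory and Baumol [13]. The Shapley–Folkman lemma [20] leaves only $k$ agents fractional, but rounding them changes the totals. Repairing the totals through proximity bounds [11] allows $(kU)^{O(k)}$ changes. The sparse solutions of [10] require variables without upper bounds.

Our voting lemma is the minimax argument for hard-core sets [16]. Theorem 3 adapts the compression scheme of Alon et al. [3], which uses the one-inclusion graph [15]. Most of the new work is in Section 4. Structure theorems relating zero sums to positivity are known for sequences whose length is comparable to the modulus [19, 24]. We need length polylogarithmic in the modulus and nearly quadratic in the dimension. Our proof borrows dissociativity from Chang's lemma [7], outlier removal and decision lists from [6, 9], and Fourier counting from [14, 17]. Lemma 10 is an analogue of the positivity arguments in [4, 12].

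## 2. PRELIMINARIES

Agent $i\in[m]$ has a *menu* $a_{i,1},\dots,a_{i,A_i}\in\mathbb Z^k$, where $1\le A_i\le A$. Every option has entries in $[-U,U]$, at most $s$ of them nonzero. The positive integers $m,A,k,U,s$ are public. An *allocation* $j=(j_1,\dots,j_m)$ has *total* $\sum_i a_{i,j_i}$. A separable integer cost is treated as one of the $k$ coordinates.

**Definition 1 (Plan).** *A* decoder *is a fixed deterministic algorithm that maps the public parameters, a string, an identifier $i$ and the menu of $i$ to an index $j_i$. The string is a* plan for $t$ *if the resulting allocation has total $t$.*

Identifiers are needed because identical agents may have to act differently.

A *comparison* consists of an identifier and an unordered pair of options, each given by its index and its vector. A *judge* maps each comparison to one of its two options, or abstains.

Fix an allocation $j^*$. Let $E_i$ be the set of comparisons between $j_i^*$ and another option of $i$, and let $E=\bigcup_iE_i$. A judge *fails* on $e\in E_i$ unless it returns $j_i^*$. For a positive integer $\lambda$, a *$\lambda$-weighting* is a vector $p\ge0$ on $E$ with
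$$\sum_{e\in E}p_e=\lambda,\qquad \sum_{e\in E_i}p_e\le\frac1{10}\quad\text{for all } i.$$
In a *sample* from $p$, each agent $i$ independently contributes at most one comparison, namely $e\in E_i$ with probability $p_e$.

**Lemma 2.** *Let $\mathcal H$ be a nonempty family of judges, each described by $B$ bits. Suppose that for every $\lambda$-weighting, some judge in $\mathcal H$ fails on weight at most $\lambda/3$. Then $j^*$ can be decoded from $O((B+\lambda)L)$ bits, with $O(L)$ evaluations of judges per option.*

*Proof.* By the minimax theorem, some distribution on $\mathcal H$ has expected failure weight at most $\lambda/3$ for every $\lambda$-weighting. (If there is no $\lambda$-weighting, take any distribution.) Call an agent *exceptional* if one of its comparisons has failure probability above $1/3$. There are fewer than $10\lambda$ exceptional agents. Otherwise we could put weight $1/10$ on one such comparison for each of $10\lambda$ agents.

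Draw $O(L)$ judges independently. We have $|E|\le mA$, so by Hoeffding's inequality there is a draw in which a strict majority is correct on every comparison of every non-exceptional agent. The plan stores these judges and the choices of the exceptional agents.

A non-exceptional agent scans its menu while holding one option. It switches to the next option exactly when a strict majority prefers it. The agent thus takes $j_i^*$ on reaching it and never gives it up. □

## 3. THE SIZE OF AN EXACT PLAN

We first determine the plan size without regard to reconstruction time.

**Theorem 3.** *There is a decoder for which every attainable total $t$ has a plan of $O(ksL^3)$ bits. It takes time $2^{O(kL)}$ per option.*

*Proof.* Let $j^*$ be the lexicographically first allocation with total $t$. Consider any set $T$ of comparisons with distinct agents. A *pattern* on $T$ chooses one option in each comparison. It is *canonical* if it is lexicographically first among the patterns on $T$ with the same sum. There are at most $(2mU+1)^k\le2^{2kL}$ canonical patterns. If $T\subseteq E$, the pattern given by $j^*$ is canonical.

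Call two canonical patterns adjacent if they differ in one comparison. A nonempty subgraph of a hypercube with minimum degree $\delta$ has at least $2^\delta$ vertices: split along a coordinate that varies and use induction. Hence, by repeatedly deleting the lexicographically first vertex of minimum degree, we order the canonical patterns so that each has at most $2kL$ later neighbors. This order depends only on $T$.

For $T\subseteq E$, the judge $h_T$ stores $T$ and its correct answers. It abstains on a comparison $e$ whose agent occurs in $T$. Otherwise it considers the two patterns on $T\cup\{e\}$ that extend the stored answers. If exactly one is canonical, it follows that one. If both are, it follows the later one. If neither is, it abstains.

If $h_{T\setminus\{e\}}$ fails on $e\in T$, then flipping $e$ in the correct pattern on $T$ gives a later neighbor. So this happens for at most $2kL$ elements of $T$.

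Let $\lambda=40kL$, let $T$ be a sample from a $\lambda$-weighting $p$, and let $T_{-i}$ omit agent $i$. By independence,
$$\sum_i\sum_{e\in E_i}p_e\Pr[h_{T_{-i}}\text{ fails on }e]\le2kL.$$
Also $\Pr[T\ne T_{-i}]\le1/10$. The expected failure weight of $h_T$ is therefore at most $2kL+\lambda/10=0.15\lambda$. By Markov's inequality, the failure weight exceeds $\lambda/3$ with probability at most $0.45$, and $|T|>2\lambda$ with probability at most $0.5$. Some $T$ avoids both events.

A comparison takes $O(sL)$ bits, so Lemma 2 applies with $B=O(ksL^2)$. A judge is evaluated by enumerating $2^{O(\lambda)}$ patterns. □

**Theorem 4.** *Let $1\le s<k$, $m=s(k-s)$, $A=2$ and $U=1$. Any decoder that has an $\ell$-bit plan for every instance and every attainable total satisfies $\ell\ge s(k-s)$. This holds even if agents may output convex combinations of their options.*

*Proof.* Put $h=k-s$ and write $\mathbf 1_u$ for the $u$th unit vector. For a sign matrix $\sigma\in\{\pm1\}^{s\times h}$, give agent $(l,u)$ the options $0$ and
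$$v_{l,u}=\mathbf 1_u-\sum_{l'>l}\sigma_{l',u}\mathbf 1_{h+l'}.$$
Define the linear function
$$F(x)=\sum_{l=1}^s2^l\Big(x_{h+l}+\sum_{u=1}^h\sigma_{l,u}x_u\Big).$$
Then $F(v_{l,u})=\sum_{l'\le l}2^{l'}\sigma_{l',u}$, which is nonzero and has sign $\sigma_{l,u}$. So $F$ has a unique maximizer among fractional allocations: take $v_{l,u}$ exactly when $\sigma_{l,u}=1$. In particular, no other fractional allocation has the same total $t_\sigma$.

A plan for $t_\sigma$ determines $\sigma$. The menus in row $l$ depend only on the rows $l'>l$ of $\sigma$, and running the decoder on these menus reveals row $l$. We can thus recover the rows in the order $s,s-1,\dots,1$. All $2^{sh}$ matrices therefore need different plans. □

The bound is $\Omega(ks)$ for $s\le k/2$. For larger $s$, use the instances with sparsity $\lfloor k/2\rfloor$.

## 4. PERIODIC PRICES

The judges of Theorem 3 are slow. This section proves the structure theorem that gives fast ones.

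A sequence of vectors is *zero-sum-free* if no nonempty subsequence sums to zero. If it had no nontrivial nonnegative real dependence, a linear price would be positive on all its terms. We need a substitute under the weaker, integral hypothesis.

Fix positive integers $d,\Lambda$ and put
$$q=2^{5\Lambda}+1,\qquad D=6d\Lambda.$$
For a *frequency* $\theta\in\mathbb Z_q^d$ and $g\in\mathbb Z^d$, let $\phi_\theta(g)$ be the representative of $\theta\cdot g/q$ modulo $1$ in $(-\frac12,\frac12)$.

**Definition 5 (Price list).** *A* price list *consists of $r<D$ frequencies $\theta_1,\dots,\theta_r$ and a sequence of at most $1600D\Lambda$ rules $(y,\tau)$. Here $y\in\{-q,\dots,q\}^r$, and $\tau\le Dq$ is a positive multiple of $1/q$. Let $x(g)=(\phi_{\theta_1}(g),\dots,\phi_{\theta_r}(g))$. The value $\mathsf{price}(g)$ is the sign of $y\cdot x(g)$ for the first rule with $|y\cdot x(g)|\ge\tau$, and is $0$ if there is no such rule.*

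A price list takes $O(d^2\Lambda^4)$ bits and satisfies $\mathsf{price}(-g)=-\mathsf{price}(g)$.

**Theorem 6.** *There is an absolute constant $C_0$ with the following property. Let $g_1,\dots,g_n\in\mathbb Z^d$ be zero-sum-free, with $\|g_e\|_\infty\le2^\Lambda$ and $C_0d^2\Lambda^3\le n\le2^\Lambda$. Then some price list has $\mathsf{price}(g_e)=1$ for at least $9n/10$ indices $e$.*

We build the list greedily, removing vectors as we go. We then show that if many vectors survive, some of them sum to zero.

Put $K=n/(1600D\Lambda)$. By taking $C_0$ large, we may assume that $\Lambda$, $K/D$ and $n/(D^2\Lambda)$ exceed any fixed constant. In particular, $K,D\le n$ and $q^d<2^{D-1}$. Unmarked norms are Euclidean.

### 4.1 Computing the price list

We maintain a set $S\subseteq[n]$ of active indices. Write $x_e=x(g_e)$ for the current frequencies, and let
$$M_T=q^{-2}I+\sum_{e\in T}x_ex_e^\top.$$
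Call $\theta$ *short* if $\sum_{e\in S}\phi_\theta(g_e)^2\le400D$, and *long* otherwise. Call $\theta$ *represented* if some $z\in\{0,\pm1\}^r$ satisfies $\phi_\theta(g_e)=z\cdot x_e$, as real numbers, for all $e\in S$.

**Algorithm 1** (Computing the price list). Start with $S=[n]$, no frequencies and no rules. Perform any applicable step until none applies.

- **(A)** If a short frequency is not represented, append it, and pad the existing rules with a zero. Then discard from $S$ every $e$ with $\|x_e\|^2>1/(40\Lambda)$.
- **(B)** If some $e\in S$ has $x_e^\top M_S^{-1}x_e>1/(2K)$, discard it.
- **(C)** If some rule $(y,\tau)$ satisfies
$$|\{e\in S:y\cdot x_e\ge\tau\}|>20\,|\{e\in S:y\cdot x_e\le-\tau\}|+K,$$
append it, and remove from $S$ every $e$ with $|y\cdot x_e|\ge\tau$.

**Lemma 7.** *Step (A) is performed fewer than $D$ times.*

*Proof.* Suppose it appends $\theta_1,\dots,\theta_D$. Let $S_j$ be the active set just before $\theta_j$ is appended. Each $e\in S_j$ has $\sum_{l<j}\phi_{\theta_l}(g_e)^2\le1/(40\Lambda)$. Call $\sigma\in\{\pm1\}^D$ *good* if
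$$\Big|\sum_{l<j}\sigma_l\phi_{\theta_l}(g_e)\Big|<\frac12\qquad\text{for all } j\le D\text{ and } e\in S_j.$$
By Hoeffding's inequality, a uniform $\sigma$ fails to be good with probability at most $2nD\exp(-5\Lambda)\le1/2$. Since $2^{D-1}>q^d$, two distinct good vectors satisfy $\sum_l\sigma_l\theta_l=\sum_l\sigma'_l\theta_l$.

Put $z=(\sigma-\sigma')/2$. As $q$ is odd, $\sum_lz_l\theta_l=0$. Let $j$ be the last index with $z_j\ne0$. By symmetry we may assume $z_j=-1$. For $e\in S_j$, the number $\sum_{l<j}z_l\phi_{\theta_l}(g_e)$ is congruent to $\phi_{\theta_j}(g_e)$ modulo $1$. By goodness it lies in $(-\frac12,\frac12)$, so the two numbers are equal. Thus $\theta_j$ was already represented, a contradiction. □

**Lemma 8.** *Algorithm 1 terminates with a price list. At most $n/50+n/21$ indices outside the final set $S$ have $\mathsf{price}(g_e)\ne1$.*

*Proof.* Steps (B) and (C) shrink $S$, so the algorithm terminates.

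An index discarded in (A) was active whenever one of its current coordinates was appended. The squares of each new coordinate sum to at most $400D$ over the set active at that time. So (A) discards at most $D\cdot400D\cdot40\Lambda\le n/100$ indices.

For (B), consider $\ln\det(q^2M_S)$. It starts at zero, is never negative, and does not increase when an index is removed. Appending a coordinate multiplies the determinant by at most the new diagonal entry, which is at most $1+q^2n/4\le\exp(8\Lambda)$. Step (B) multiplies it by $1-x_e^\top M_S^{-1}x_e\le\exp(-1/(2K))$. So (B) discards at most $16KD\Lambda=n/100$ indices.

Each step (C) removes more than $K$ indices, so there are at most $1600D\Lambda$ rules. An index removed by a rule triggers no earlier rule, and hence gets its price from that rule. Less than a $1/21$ fraction of these indices get price $-1$. □

### 4.2 Balancing the remaining vectors

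It remains to prove that the final set $S$ has fewer than $n/100$ elements. Assume otherwise. From now on, $S$, $r$, $x_e$, "short" and "long" refer to the final state, and $M=M_S$. Every short frequency is represented, and
$$x_e^\top M^{-1}x_e\le\frac1{2K}\quad(e\in S),\qquad \sum_{e\in S}x_e^\top M^{-1}x_e\le r<D.\tag{1}$$

We will obtain a zero sum from a fixed set together with a uniformly random subset of a set $R$. The next lemma chooses $R$.

**Lemma 9.** *There is a set $R\subseteq S$ such that:*

*(a) $|R|\ge2D$, and $\sum_{e\in R}\phi_\theta(g_e)^2\ge3D$ for every long $\theta$;*

*(b) $x_e^\top M_R^{-1}x_e\le\kappa:=84/K$ for all $e\in S$;*

*(c) $\frac12\sum_{e\in R}x_e$ is an integer combination of the vectors $x_e$, $e\in S$;*

*(d) some $w\in[0,1]^{S\setminus R}$ satisfies $\big\|\frac12\sum_{e\in R}x_e+\sum_{e\in S\setminus R}w_ex_e\big\|\le3n^2/q$.*

*Proof.* Let $\alpha=1/42$.

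*A fractional balance.* For $y\in\mathbb R^r$, let
$$W(y)=\sum_{e\in S}|y\cdot x_e|,\qquad N(y)=\sum_{e\in S}\max(0,-y\cdot x_e),\qquad \mu(y)=\max_{e\in S}|y\cdot x_e|.$$
Suppose first that $y\in\{-q,\dots,q\}^r$. Each $y\cdot x_e$ is a multiple of $1/q$, and (C) does not apply. Summing the reverse of its inequality over the thresholds $0<\tau\le\mu$ and dividing by $q$ gives $W-N\le20N+K\mu$.

By (1) and Cauchy–Schwarz, $\mu^2\le(q^{-2}\|y\|^2+\mu W)/(2K)$. Hence $K\mu\le W/2+\sqrt K\|y\|/q$. Combining the two bounds,
$$\alpha W(y)-N(y)\le\frac{\sqrt K\,\|y\|}{21q}.$$

Now let $\hat y$ be a real unit vector, and round $q\hat y$ to a nearest integer vector $y$. Then $\|y\|\le2q$, and rounding changes each term of $\alpha W-N$ by at most $r/4$. Therefore
$$\alpha W(\hat y)-N(\hat y)\le(\sqrt K+nD)/q\le2n^2/q.$$
The left side is the minimum of $\hat y\cdot\sum_Sp_ex_e$ over $p\in[\alpha,1-\alpha]^S$. By convex separation, some such $p$ has $\|\sum_Sp_ex_e\|\le2n^2/q$.

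*A random subset.* Put each $e\in S$ into $R_0$ independently with probability $\alpha$. Give it weight $\tilde w_e=1/2$ if $e\in R_0$, and otherwise
$$\tilde w_e=\frac{p_e-\alpha/2}{1-\alpha}\in[\alpha/2,\,1-\alpha/2].$$
Then $\mathbb E\tilde w_e=p_e$. Define
$$u=\sum_{e\in S}(\tilde w_e-p_e)x_e,\qquad G=\sum_{e\in S}(\mathbf 1[e\in R_0]-\alpha)\,M^{-1/2}x_ex_e^\top M^{-1/2}.$$
By independence and (1), $\mathbb E[u^\top M^{-1}u]\le D$ and $\mathbb E\|G\|_F^2\le D/(2K)$. Each of the following events has probability at least $0.9$:

1. $u^\top M^{-1}u\le10D$;
2. $\|G\|_F\le\alpha/2$;
3. $|R_0|\ge3D$;
4. $\sum_{e\in R_0}\phi_\theta(g_e)^2\ge4D$ for every long $\theta$.

The first two follow from Markov's inequality, and the third from Chernoff's bound. In the fourth, each sum has mean above $9D$. It thus fails with probability at most $\exp(-D)$, and there are fewer than $2^D$ frequencies.

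Fix $R_0$ satisfying all four. The second event gives $M_{R_0}\succeq(\alpha/2)M$ and $M_{S\setminus R_0}\succeq M/2$.

*Restoring the balance.* Let $b=M_{S\setminus R_0}^{-1}u$, so that $b^\top M_{S\setminus R_0}b\le20D$. By (1), $|x_e\cdot b|\le\sqrt{20D/K}\le\alpha/2$. Thus $w_e=\tilde w_e-x_e\cdot b$ lies in $[0,1]$ for $e\in S\setminus R_0$, and
$$\frac12\sum_{R_0}x_e+\sum_{S\setminus R_0}w_ex_e=\sum_Sp_ex_e+q^{-2}b.$$
This vector has norm at most $(2n^2+\sqrt{20D})/q\le3n^2/q$.

*Parity.* Let $\Gamma\subseteq q^{-1}\mathbb Z^r$ be the group generated by the $x_e$ with $e\in R_0$. These vectors span $\Gamma/2\Gamma$, which has dimension at most $r$ over $\mathbb F_2$. So some $J\subseteq R_0$ with $|J|\le r$ satisfies $\sum_Jx_e\equiv\sum_{R_0}x_e\pmod{2\Gamma}$.

Set $R=R_0\setminus J$, and $w_e=1/2$ for $e\in J$. This gives (c) and (d). Removing $J$ loses at most $D$ indices, and at most $D/4$ from each sum of squares, which gives (a). Finally, (1) yields
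$$M_R\succeq\Big(\frac\alpha2-\frac D{2K}\Big)M\succeq\frac\alpha4M,$$
and (b) follows. □

### 4.3 Finding a zero sum

Write $f_e=\phi_\theta(g_e)$, regarded as a function of $\theta$. Let $\sigma\in\{\pm1\}^R$ be uniform, and let $X=\sum_{e\in R:\sigma_e=1}g_e$. For $v\in\mathbb Z^d$, $a\in\mathbb R^R$ and $\epsilon\in\mathbb R$, Fourier inversion on $\mathbb Z_q^d$ gives
$$q^d\,\mathbb E\Big[\mathbf 1[X+v\equiv0]\exp(\mathrm i\epsilon\,a\cdot\sigma)\Big]=\sum_\theta\exp\Big(2\pi\mathrm i\Big(\frac{\theta\cdot v}q+\frac12\sum_{e\in R}f_e\Big)\Big)\prod_{e\in R}\cos(\pi f_e+\epsilon a_e).\tag{2}$$
Here we used $\theta\cdot X/q\equiv\sum_R(1+\sigma_e)f_e/2\pmod 1$.

Let $\rho(\theta)=\prod_R\cos(\pi f_e)>0$. Since $\cos(\pi f)\le\exp(-4f^2)$ for $|f|\le1/2$, Lemma 9(a) gives $\rho(\theta)\le\exp(-12D)$ for long $\theta$.

Let $Z$ be the sum of $\rho$ over the short frequencies, so that $Z\ge\rho(0)=1$. Let $\nu=\rho/Z$ be the resulting distribution on short frequencies, and write $\|\cdot\|_\nu$ for the norm in $L^2(\nu)$.

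A short $\theta$ is represented by some $z$, so (1) gives, for $e\in S$,
$$f_e^2\le\frac{z^\top Mz}{2K}\le\frac{401D}{2K}\le\frac1{16}.\tag{3}$$
The next lemma saves a factor of order $D$ on average. This saving is what allows $n$ to be nearly quadratic in $d$.

**Lemma 10.** *For every $e\in S$, $\|f_e\|_\nu\le4\sqrt\kappa$.*

*Proof.* By Lemma 9(c), $\frac12\sum_Rx_e=\sum_Sc_ex_e$ for some integers $c_e$. Take $v=-\sum_Sc_eg_e$ in (2). Every short $\theta$ is represented, so $\sum_Sc_ef_e=\frac12\sum_Rf_e$, and its phase factor in (2) equals $1$.

Differentiate (2) twice at $\epsilon=0$. The left side becomes a nonpositive real number. A short $\theta$ contributes
$$\rho(\theta)\Big[\Big(\sum_Ra_e\tan\pi f_e\Big)^2-\sum_Ra_e^2\sec^2\pi f_e\Big].$$
For a long $\theta$, each term of the derivative retains all but at most two of the cosines. The long frequencies together therefore contribute at most $2^Dn\|a\|^2\exp(2-12D)\le\|a\|^2$ in absolute value. By (3), $\sec^2\pi f_e\le2$ for short $\theta$. Using $Z\ge1$, we obtain
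$$\Big\|\sum_Ra_e\tan\pi f_e\Big\|_\nu^2\le3\|a\|^2\qquad\text{for all } a\in\mathbb R^R.\tag{4}$$

Let $\beta=\max_{e\in S}\|f_e\|_\nu$, attained at $e_0$. Put $b=M_R^{-1}x_{e_0}$ and $a_e=x_e\cdot b$ for $e\in R$. By Lemma 9(b),
$$x_{e_0}=q^{-2}b+\sum_Ra_ex_e,\qquad q^{-2}\|b\|^2+\|a\|^2\le\kappa.$$
Take the inner product of the first identity with the vector $z$ representing a short $\theta$. This shows that $f_{e_0}$ differs from $\sum_Ra_ef_e$ by at most $\sqrt{D\kappa}/q\le\sqrt\kappa$.

For $|f|\le1/4$ we have $|f-\pi^{-1}\tan\pi f|\le2f^2$. Also, by Cauchy–Schwarz and shortness,
$$\sum_R|a_e|f_e^2\le20\sqrt D\,\Big(\sum_Ra_e^2f_e^2\Big)^{1/2},$$
and the right side has $\nu$-norm at most $20\sqrt{D\kappa}\,\beta$. Together with (4), this gives
$$\beta\le\sqrt\kappa+\frac{\sqrt{3\kappa}}\pi+40\sqrt{D\kappa}\,\beta.$$
Since $K/D$ is large, $40\sqrt{D\kappa}\le1/2$. The claim follows. □

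*Proof of Theorem 6.* Take $w$ from Lemma 9(d). Replace it by a vertex of the polytope of vectors in $[0,1]^{S\setminus R}$ with the same value of $\sum w_ex_e$. Now at most $r$ of its coordinates are fractional.

Form $T\subseteq S\setminus R$ by including each $e$ independently with probability $w_e$. By Lemma 10,
$$\mathbb E\,\Big\|\sum_{S\setminus R}(\mathbf 1[e\in T]-w_e)f_e\Big\|_\nu^2\le4D\kappa.$$
Fix a set $T$ meeting this bound, and let $\psi=\sum_Tf_e+\frac12\sum_Rf_e$. Short frequencies are represented by vectors of norm at most $\sqrt D$. So Lemma 9(d) gives
$$\|\psi\|_\nu\le2\sqrt{D\kappa}+3\sqrt D\,n^2/q\le1/10.$$

Apply (2) with $\epsilon=0$ and $v=\sum_Tg_e$, and take real parts. Since $\cos2\pi\psi\ge1-2\pi^2\psi^2$,
$$q^d\Pr[X+v\equiv0]\ge Z\Big(1-\frac{2\pi^2}{100}\Big)-2^D\exp(-12D)\ge\frac12.$$
The probability thus exceeds $2^{-D}$, whereas the empty subset of $R$ has probability at most $2^{-2D}$. So some nonempty subset of $R$, together with $T$, sums to zero modulo $q$. Each coordinate of this sum is at most $n2^\Lambda<q$ in absolute value, so the sum is zero in $\mathbb Z^d$. This contradicts the hypothesis.

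Hence $|S|<n/100$. By Lemma 8, fewer than $n/100+n/50+n/21<n/10$ indices have a price other than $1$. □

## 5. EFFICIENT RECONSTRUCTION

### 5.1 Breaking ties

To apply Theorem 6, we need an allocation that is the only one with its total. We arrange this by appending a few hashed coordinates. The method is the standard recursive isolation argument; see, for example, [1].

**Lemma 11.** *For each instance there is a string of $O(kL^2)$ bits with the following properties. From the string and $(i,j,a_{i,j})$, one can compute in time $k^2L^{O(1)}$ an extension $\hat a_{i,j}\in\mathbb Z^d$ of $a_{i,j}$, where $d=O(kL)$ and $\|\hat a_{i,j}\|_\infty\le2^L$. Every attainable total is attained by an allocation whose extended total is shared by no other allocation.*

*Proof.* For $0\le l\le h=\lceil\log_2m\rceil$, divide the agents into consecutive blocks of $2^l$ agents, the last possibly shorter. Define weights
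$$\omega_0(i,j)=j,\qquad \omega_l(i,j)=2^{(i-1)A+j-1}\bmod Q_l\quad(l\ge1),$$
and extend them additively to choices on a block. We choose the primes $Q_l$ to maintain the following property. For each level-$l$ block and each total attainable on it, a unique choice with that total minimizes $(\omega_0,\dots,\omega_l)$ lexicographically. This holds for $l=0$.

Let $N=(2mU+1)^k$, and fix a level-$l$ block and a total. A minimizer of $(\omega_0,\dots,\omega_{l-1})$ restricts to a minimizer on each half of the block, for the total of that half. It is therefore determined by the total of the first half, so there are at most $N$ minimizers. Over all blocks and totals, $\omega_l$ must separate at most $mN^3$ pairs of choices.

For each pair, the two sums of the numbers $2^{(i-1)A+j-1}$ differ by a nonzero integer of absolute value below $2^{mA}$. This integer has fewer than $mA$ prime factors. So one of the first $m^2AN^3+1$ primes divides none of the differences. Take it as $Q_l$; it has $O(kL)$ bits.

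The string lists $Q_1,\dots,Q_h$. The extension appends the base-$2^L$ digits of all the weights, which are computed by repeated squaring. Equal extended totals imply equal totals and equal weights. So the minimizers at level $h$ are as required. □

### 5.2 Reconstruction from price lists

**Theorem 12.** *There is a decoder for which every attainable total $t$ has a plan of $O(k^2L^7)$ bits. It takes time $k^2L^{O(1)}$ per option.*

*Proof.* Let $j^*$ be the allocation with total $t$ given by Lemma 11. To the comparison $e\in E_i$ between $j_i^*$ and $j$, associate the vector
$$g_e=\hat a_{i,j_i^*}-\hat a_{i,j}.$$
Vectors of comparisons with distinct agents form a zero-sum-free sequence, since a zero sum would give a second allocation with the same extended total.

A price list defines a judge. Given options $j,j'$ of agent $i$, it evaluates $\mathsf{price}(\hat a_{i,j}-\hat a_{i,j'})$. It returns $j$ on $1$, returns $j'$ on $-1$, and abstains on $0$. Since $\mathsf{price}$ is odd, the order of $j$ and $j'$ does not matter. These judges take $B=O(d^2\Lambda^4)$ bits.

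Set $\lambda=C_1d^2\Lambda^4$, where the absolute integer constant $C_1$ ensures $\lambda\ge100B$ and $\lambda\ge2C_0d^2\Lambda^3$. Take $\Lambda$ to be a sufficiently large constant multiple of $L$, so that $2^\Lambda\ge\max(2\lambda,2^{L+1})$.

Let $T$ be a sample from a $\lambda$-weighting. Consider a judge whose failure weight exceeds $\lambda/3$. By Chernoff's bound, it fails on at most $\lambda/6$ members of $T$ with probability at most $\exp(-\lambda/24)$. There are at most $2^B$ judges, and $|T|$ has mean $\lambda$ and variance at most $\lambda$. So some sample $T$ satisfies both of the following:

- $\lambda/2\le|T|\le3\lambda/2$;
- every judge with failure weight above $\lambda/3$ fails on more than $\lambda/6$ members of $T$.

Theorem 6, applied to $(g_e)_{e\in T}$, gives a judge that fails on at most $|T|/10<\lambda/6$ members of $T$. Its failure weight is therefore at most $\lambda/3$.

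Lemma 2 now gives a plan of $O(d^2\Lambda^4L)=O(k^2L^7)$ bits, to which we add the string of Lemma 11. Evaluating a price list takes $O(d^2\Lambda^3)$ operations on $O(L)$-bit integers, which gives the time bound. □

The decoder is summarized below.

**Algorithm 2** (Reconstruction for agent $i$).

1. If the plan lists $i$ as exceptional, return the stored choice.
2. Compute the extended options $\hat a_{i,j}$, and set $c=1$.
3. For $j=2,\dots,A_i$: if $\mathsf{price}(\hat a_{i,j}-\hat a_{i,c})=1$ for more than half of the stored lists, set $c=j$.
4. Return $c$.

**Remark.** Unless P = NP, these plans cannot be computed from the menus and $t$ in polynomial time, because decoding them would solve subset sum.

## 6. NON-CONVEX PENALTY FUNCTIONS

We now specialize the results to allocation problems. Part (a) below concerns the model of [2], where $y_i^c$ units of impression type $i\in I$ go to contract $c\in C$, subject to supplies and demands.

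**Corollary 13.** *The following hold for feasible instances.*

*(a) Let each $y_i^c$ range over $\{0,\dots,U\}$, with an arbitrary penalty $\Delta_i^c:\{0,\dots,U\}\to\{0,\dots,U\}$. Put $n=|I|+|C|$. Some optimal allocation has a plan of $O(n\log^3(nU))$ bits. Each $y_i^c$ is recovered from the plan, $i$, $c$ and $\Delta_i^c$, in exponential time.*

*(b) Let $m$ indivisible impressions each go to at most one contract. Suppose each assignment adds polynomially bounded integers to $O(1)$ totals of that contract and to $O(1)$ global totals. For any objective and constraints on these totals, some optimum has a plan of $\tilde O(|C|^2)$ bits, with reconstruction in $\tilde O(|C|^2)$ time per eligible contract. With exponential-time reconstruction, $\tilde O(|C|)$ bits suffice.*

*(c) Subset sum with $m$ items of $b$ bits each has plans of $O(b^2\log^7(2mb))$ bits, with reconstruction time polynomial in $b$ and $\log m$. For any decoder, some instances with at most $b^2$ items require $\Omega(b^2/\log^2b)$ bits.*

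*Proof.* For (a), the agents are the pairs $(i,c)$, and an ineligible pair has only the zero option. Option $y$ has entry $y$ in coordinates $i$ and $c$, and entry $\Delta_i^c(y)$ in a cost coordinate. Apply Theorem 3, with $k=n+1$ and $s=3$, to the total of an optimum.

For (b), the agents are the impressions, $k=O(|C|)$ and $s=O(1)$. Apply Theorems 12 and 3.

For the upper bound in (c), replace each size by its vector of binary digits, and apply Theorem 12 with $k=b$ and $U=1$. For the lower bound, take the instances of Theorem 4 with $s=\lfloor k/2\rfloor$. Add $1$ to each entry of $v_{l,u}$, append an entry $1$, and read the result as a number in base $2m+1$. No carries occur, so a subset's sum determines its cardinality and its original total. The numbers have $O(k\log k)$ bits, and the plan needs $\Omega(k^2)$ bits. □

Part (b) includes generalized assignment, makespan on unrelated machines, max-min allocation, and Nash welfare with additive values.

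## 7. CONCLUSIONS

For separable problems with bounded integer data, the worst-case size of an exact plan is $\tilde\Theta(ks)$, whether or not the problem is convex. For dense options, periodic prices attain this size with efficient reconstruction.

Three questions remain. For sparse options, can size $\tilde O(ks)$ be combined with polynomial-time reconstruction? What is the right power of $L$? Our plans are built for a known instance; how much of the guarantee can be kept when a few agents differ from the forecast?
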